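# The Visible Core of a Tensor Covariate: Sharp Learning Curves and the Cost of Structure Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression on tensor covariates usually relies on a small representation: a low-rank core, together with a few individual entries. We determine how many samples are needed to exploit this representation efficiently, for Gaussian noise, bounded ranks and an arbitrary link. To each sample size we attach a sub-tensor of the core, the *visible core*, defined through conditional Hermite moments. A polynomial-time procedure that is told neither the link, the ranks nor the tensor format predicts as well as an oracle that observes the visible core and the relevant entries. No low-degree polynomial predictor does better, even if it knows all three. When no mode is larger than the product of the others, this gives the whole learning curve. It is a staircase, and we find the height of each step exactly and its location up to logarithmic factors. In the same sense, two candidate structures can be told apart precisely when their visible cores differ. Three consequences follow. The gain over vectorization ranges from nothing to an arbitrary power of the dimension. Estimating the loadings before looking at the response can square the sample size. A CP core can need the square of the sample size of a Tucker core with the same link.

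## 1 Introduction

Images, multiway measurements and network summaries are recorded as tensors with far more entries than there are observations. Prediction is possible because the response depends on a small representation. In the *core–refinement* model of Chen, Li, Zheng and Pei (2026), this representation consists of a low-rank core and a sparse set of residual entries. Their dual-channel network has a risk bound governed by the size of the representation, and they compare fitted networks to choose between CP and Tucker cores.

The central difficulty is to *find* the representation. Their analysis assumes that a preliminary decomposition recovers the core and that a nonconvex objective is nearly minimized. Their guarantee for the selector assumes a consistent predictor, and they leave a global theory of end-to-end estimation open. These assumptions matter: even for a linear link, an order-$M$ tensor of side $D$ appears to need $D^{M/2}$ samples in polynomial time, although the model has only $O(D)$ parameters.

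For nonlinear links this leaves basic questions unanswered. When does multiway structure help an efficient learner? Is it safe to estimate the core first? How much data does it take to identify the structure?

We answer these questions with one object. Loadings can be learned in stages, and directions found in some modes can be used to contract those modes. The cost of the next stage depends only on the modes that remain unknown in the cheapest informative moment. Taking every stage that the sample size allows produces the visible core. The main contributions are as follows.

- *Learning curve.* The risk of the visible-core oracle is attained in polynomial time and cannot be improved by low-degree predictors (Theorem 5). This gives an explicit max–min formula for the sample complexity of every model in the class.
- *Format-free training.* One algorithm attains the curve for all formats, links and ranks. Knowing the format in advance does not improve the exponent.
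- *Two-stage versus end-to-end estimation.* With weak factors, a first stage that ignores the response can need the square of the optimal sample size (Corollary 6).
- *Structure selection.* We find the sample exponent for distinguishing any two models (Theorem 7). For CP against Tucker it can be arbitrarily large, already at order three and rank three.

The lower bounds are unconditional statements about polynomials, of degree up to a power of the dimension. They are evidence of hardness for general algorithms and do not prove it. Lattice methods, for example, beat such bounds in some noiseless problems (Zadik et al., 2022).

### 1.1 Related Work and Distinctions

**Tensor regression and tensor factor models.** Computational thresholds are known for tensor PCA (Montanari and Richard, 2014; Zhang and Xia, 2018), unsupervised tensor factor models (Han et al., 2024) and linear tensor regression (Luo and Zhang, 2024). Projecting on estimated loadings in the other modes is a standard device in this literature. Chen, Ding, Xia and Yuan (2025) analyze gradient methods for several nonlinear observation models. Fan and Gu (2024) introduced factor-plus-sparse neural regression for vectors. Hou, Gao and Tsay (2026) use the response to screen sparse weak loadings in linear matrix regression. We allow every link, and the linear and unsupervised thresholds appear as the two simplest cases of one formula.

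**Multi-index models.** The closest predecessor is the generative leap of Damian, Lee and Bruna (2025), which builds on Abbe et al. (2023) and Damian et al. (2024); see also Diakonikolas et al. (2025). It shows that an unstructured index space in $\mathbb R^d$ costs $d^{\max(1,k^\star/2)}$ samples, where $k^\star$ is the leap. We take from that work the use of conditional Hermite moments and a kernel U-statistic. Latourelle-Vigeant and Misiakiewicz (2026) give a max–min formula for spherically symmetric inputs and announce an extension to other compact groups.

The results of these papers concern one mode. With several modes, the degree of a moment no longer determines its cost, and a core entry can be learned without being detected at all. Our theorem also covers growing factor strength and a sparse second channel. Its lower bound concerns prediction risk itself, rather than an associated detection problem.

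**Low-degree lower bounds.** Wein (2025) surveys the framework, including testing between two planted models. Schramm and Wein (2022) extended it to estimation. Carpentier et al. (2025) use bases that are almost orthonormal under a planted law. We prove a conditional statement of this kind, using the usual argument for level-$k$ inequalities (O'Donnell, 2014). The algorithm also uses Gaussian cloning, familiar from average-case reductions (Brennan et al., 2018).

**Organization.** Section 2 defines the model and the visible core. Section 3 describes the training procedure. Section 4 gives the learning curve and its consequences. Section 5 treats structure selection, and Section 6 concludes. All proofs are in the appendices.

## 2 Structured Modeling and the Visible Core

The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and is the operator norm for matrices. We write $P_F$ for the orthogonal projection on a subspace $F$.

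### 2.1 Core–Refinement Model

Let $D\to\infty$ and $D_m\asymp D^{\alpha_m}$, with $\alpha_m>0$ for $m\in[M]$. Put $\alpha_T=\sum_{m\in T}\alpha_m$. The unknown loadings $A_m\in\mathbb R^{D_m\times R_m}$ have orthonormal columns. Write $\mathcal A=A_1\otimes\cdots\otimes A_M$ and $P=\mathcal A\mathcal A^\top$. We observe $n$ independent copies of

$$
\mathcal X=\theta\,\mathcal A\mathcal C+(I-\tau P)\mathcal V,\qquad y\sim \mathsf K(\cdot\mid \mathcal C,\mathcal V_J). \tag{1}
$$

Here $\mathcal C\in\mathbb R^{R_1\times\cdots\times R_M}$ is the core and $\mathcal V$ is an independent standard Gaussian tensor. The refinement positions $J$ are a list of $q\ge0$ distinct entries. The link $\mathsf K$ is any Markov kernel. The signal strength is $\theta^2=D^s$, and there are two regimes.

- *Factor regime:* $s>0$ and $\tau=0$. This is the additive tensor factor model.
- *Index regime:* $s=0$ and $\tau=1$. Then $\mathcal C=\mathcal A^\top\mathcal X$. If $\mathcal C$ is standard Gaussian, so is $\mathcal X$, and (1) is nonlinear tensor regression with Gaussian design.

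**Condition 1.**

(i) **[Fixed latent law.]** The numbers $M,R_m,q,\alpha_m,s$ and the law $\nu$ of $(\mathcal C,\mathcal V_J,y)$ do not depend on $D$. Moreover $\mathbb Ey^2<\infty$, and $\mathbb E\exp(c\|\mathcal C\|^2)<\infty$ for some $c>0$.

(ii) **[Separated channels.]** $\theta\|\mathcal A^\top e_j\|\le\log^{-2}D$ for every $j\in J$, where $e_j$ is the coordinate tensor at $j$.

*Remark 1.* Part (ii) is vacuous if $q=0$. It holds with probability tending to one for uniformly random loadings whenever $s<\alpha_{[M]}$. The law of $\mathcal C$ may be singular, so the format is simply part of $\nu$. A CP core is superdiagonal, up to a fixed change of basis in each mode. A tensor-train basis shared by all observations confines the core to another fixed subspace.

Put $a_0=\max_m(\alpha_m-s)_+$. The dimensions are *balanced* if $2\alpha_m\le\alpha_{[M]}$ for all $m$. This includes square matrices and cubical tensors. A level $a\ge0$ is *admissible* if the dimensions are balanced or $a\ge a_0$.

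### 2.2 Views, Patterns and Costs

A *view* is a tuple $S=(S_1,\dots,S_M)$ of subspaces $S_m\subset\mathbb R^{R_m}$, thought of as the directions already learned. Views are ordered by inclusion in every mode. A view splits the core space into orthogonal blocks, with projections

$$
\pi_T=\bigotimes_{m=1}^M\begin{cases}I-P_{S_m},&m\in T,\\ P_{S_m},&m\notin T,\end{cases}\qquad T\subset[M]. \tag{2}
$$

Thus $T$ lists the unknown modes of a block. Define

$$
w_S=(y,\mathcal V_J,\pi_\emptyset\mathcal C),\qquad r(S)=\mathbb E\operatorname{Var}(y\mid \mathcal V_J,\pi_\emptyset\mathcal C),\qquad r^*=\mathbb E\operatorname{Var}(y\mid\mathcal V_J,\mathcal C).
$$

Let the symmetric tensors $H_k(\mathcal C)$ be given by

$$
\exp\big(\langle t,\mathcal C\rangle-\tau\|t\|^2/2\big)=\sum_{k\ge0}\langle H_k(\mathcal C),t^{\otimes k}\rangle/k!. \tag{3}
$$

They are the Hermite tensors in the index regime, and equal $\mathcal C^{\otimes k}$ in the factor regime.

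**Definition 2 (Exit cost).** A *pattern* is a sequence $\mathbf T=(T_1,\dots,T_k)$ of nonempty subsets of $[M]$, with $k\ge1$. Its *cost*, and its *moment* at the view $S$, are

$$
c(\mathbf T)=\sum_{l=1}^k c(T_l),\quad c(T)=\Big(\frac{\alpha_T}{2}-s\Big)_+,\qquad
\zeta_{\mathbf T}=\mathbb E\big[(\pi_{T_1}\otimes\cdots\otimes\pi_{T_k})H_k(\mathcal C)\mid w_S\big].
$$

The pattern is *active* if $\zeta_{\mathbf T}$ is not almost surely zero. The *exit cost* $e(S)$ is the least cost of an active pattern, and is $\infty$ if there is none.

For cubical tensors of side $D$ in the index regime, the cost is half the total number of unknown modes in the pattern.

Let $\mathcal P_a$ be the set of patterns of cost at most $a$. In the factor regime, keep only those of the form $(T)$ or $(T,T)$. In both regimes $\mathcal P_a$ is finite. For $m\in T_1$, consider the vectors whose contraction with mode $m$ of the first factor of $\zeta_{\mathbf T}$ vanishes almost surely. Let $\operatorname{col}_m(\zeta_{\mathbf T})\subset S_m^\perp$ be their orthogonal complement. The *update* of $S$ at level $a$ is

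$$
S_m^+=S_m+\sum_{\mathbf T\in\mathcal P_a:\ m\in T_1}\operatorname{col}_m(\zeta_{\mathbf T}). \tag{4}
$$

**Proposition 3 (Visible core).** For each $a\ge0$ there is a smallest view $S(a)$ with exit cost greater than $a$. It is reached from the zero view in at most $\sum_mR_m$ updates. The map $a\mapsto S(a)$ is nondecreasing and is constant on each interval $[a,e(S(a)))$. Moreover, with $\max\emptyset=0$,

$$
a^*:=\min\{a\ge 0:\ r(S(a))=r^*\}=\max_{S:\ r(S)>r^*}\ \ \min_{\mathbf T\text{ active at }S}c(\mathbf T)<\infty. \tag{5}
$$

The *visible core* at level $a$ is the block $\pi_\emptyset\mathcal C$ of the view $S(a)$.

## 3 Response-Guided Training

The algorithm imitates (4). It is given $a$, $q$, the dimensions and the signal strength, with their exponents. Let $\bar k$ be the largest length of a pattern in $\mathcal P_a$, or zero if there is none, and put $N=\lceil D^a\log^{2\bar k+4}D\rceil$.

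> **Algorithm 1: Mode-wise recovery for given positions $J$**
>
> Start from $\hat S_m=\{0\}\subset\mathbb R^{D_m}$. Repeat the following for at most $\log D$ rounds, and stop as soon as nothing is added.
>
> 1. Build projections $\hat\Pi_T$ from $(\hat S_m)$ as in (2). Take two fresh batches of $N$ observations; primes refer to the second batch. For each observation record $\hat w=(y,\mathcal X_J,\theta^{-1}\hat\Pi_\emptyset\mathcal X)$. Then overwrite the entries in $J$ with fresh standard normals, and call the result $\mathcal X^\circ$.
>
> 2. For each observation and each $\mathbf T=(T_1,\dots,T_k)\in\mathcal P_a$, draw independent standard Gaussian tensors $\xi_1,\dots,\xi_k$, with average $\bar\xi$. Set
> $$x^{(l)}=\theta^{-1}\hat\Pi_{T_l}\big(\mathcal X^\circ+\sqrt k(\xi_l-\bar\xi)\big).$$
>
> 3. For $m\in T_1$, with $\operatorname{mat}_m$ the mode-$m$ unfolding, compute
> $$W_{ij}=e^{-\|\hat w_i-\hat w'_j\|^2/2}\prod_{l=2}^k\langle x_i^{(l)},x_j'^{(l)}\rangle,\qquad
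> \hat\Gamma_{\mathbf T,m}=\frac1{N^2}\sum_{i,j}W_{ij}\operatorname{mat}_m(x_i^{(1)})\operatorname{mat}_m(x_j'^{(1)})^\top .$$
>
> 4. Add to each $\hat S_m$ the left singular vectors of $\sum_{\mathbf T:\,m\in T_1}\hat\Gamma_{\mathbf T,m}$ with singular value above $1/\log D$.

**Fitting the network.** For prediction, $J$ is unknown, so we run Algorithm 1 for every list $J'$ of $q$ positions. Each run gives orthonormal bases $\hat U_m$ of its subspaces, and the two-channel features

$$
\hat z=\big(\mathcal X_{J'},\ \theta^{-1}(\hat U_1\otimes\cdots\otimes\hat U_M)^\top\mathcal X\big). \tag{6}
$$

Let $K=\lceil\log\log D\rceil$, and discard runs with more than $K$ features. On each remaining feature vector consider all ReLU networks with one hidden layer of $K$ units and parameters in $K^{-1}\mathbb Z\cap[-K,K]$. Include the zero predictor. Clip outputs and responses to $[-K,K]$, and return the least-squares choice on $\lceil\log^2D\rceil$ fresh observations.

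There are polynomially many runs and $D^{o(1)}$ networks per run. The whole procedure therefore takes polynomially many arithmetic operations.

## 4 Computational Guarantees for Prediction

Condition 1 is in force from now on. The letter $B$ denotes a sufficiently large constant that depends only on $M,\alpha_m,s$ and the level. Upper bounds are uniform over the loadings and positions allowed by Condition 1.

### 4.1 The Learning Curve

**Theorem 4 (Recovery).** Let $a$ be admissible and $n\ge D^a\log^BD$. Run with the true $J$, Algorithm 1 satisfies

$$
\max_m\|P_{\hat S_m}-P_{A_mS_m(a)}\|=O_P(\log^{-2}D).
$$

For lower bounds we fix $J$ and use the *uniform prior*. The $A_m$ are independent, and each is uniform among orthonormal frames that vanish on the rows touched by $J$. Condition 1(ii) then holds with left side zero.

Let $(\mathcal X_0,y_0)$ be a new observation. A *degree-$L$ predictor* is a polynomial of degree at most $L$ in the entries of $\mathcal X_0,\dots,\mathcal X_n$. Its coefficients may be arbitrary measurable functions of $y_1,\dots,y_n$ and of all the entries $\mathcal X_{i,J}$, and may depend on $\nu$. The degree $L\ge1$ may grow with $D$.

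**Theorem 5 (Learning curve).**

(a) Let $a$ be admissible and $n\ge D^a\log^BD$. The polynomial-time predictor of Section 3 satisfies

$$
\mathbb E(y_0-\hat y)^2\le r(S(a))+o(1).
$$

(b) Let $S$ be any view, and let $b$ be finite with $0<b\le e(S)$. If $1\le n\le D^b/(L\log D)^B$, then under the uniform prior every degree-$L$ predictor satisfies

$$
\mathbb E(y_0-\hat y)^2\ge r(S)-o(1).
$$

**Interpretation.** Let $a<b$ be consecutive jumps of $S(\cdot)$, so that $b=e(S(a))$. Both bounds equal $r(S(a))$ for all $n$ between $D^a$ and $D^b$, apart from logarithmic windows at the ends when $L$ is polylogarithmic. For balanced dimensions, the sample size needed to reach the oracle risk $r^*$ is therefore $D^{a^*}$ up to logarithmic factors, with $a^*$ given by (5). If $n\le D^{b-\epsilon}$, part (b) allows $L$ to be a power of $D$.

*Remark 2.* With unlimited computation, $\max_mD_m\log^2D$ samples always suffice to reach $r^*$ (Appendix C). Any exponent above $\max_m\alpha_m$ therefore reflects a computational obstruction.

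### 4.2 When Tensor Structure Improves Prediction

Consider the index regime with $D\times D\times D$ covariates and a standard Gaussian $3\times3\times3$ core. For every $k\ge2$ there is a function $g_k:\mathbb R\to\{\pm1\}$ that is orthogonal, under the Gaussian law, to all polynomials of degree below $k$ but not to all of degree $k$. Put $h=\operatorname{sgn}\mathcal C_{111}+2\operatorname{sgn}\mathcal C_{222}$.

Table 1 compares $a^*$ with the exponent $3\max(1,k^\star/2)$ of Damian et al. (2025) for an unstructured index space in $\mathbb R^{D^3}$. The construction of $g_k$ and the computations are in Appendix F.

**Table 1.** Sample exponents for order-three tensors.

| Response $y$ | Tensor exponent $a^*$ | After vectorization |
|---|---|---|
| $\mathcal C_{111}$ | $3/2$ | $3$ |
| $\mathcal C_{111}^2$ | $3$ | $3$ |
| $\mathcal C_{111}\mathcal C_{222}$ | $3$ | $3$ |
| $\mathcal C_{111}\mathcal V_j$ | $3/2$ | $3$ |
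| $h+4g_k(\mathcal C_{333})$ | $3k/2$ | $3k/2$ |
| $h+4g_k(\mathcal C_{133})$ | $k$ | $3k/2$ |
| $h+4g_k(\mathcal C_{123})$ | $\max(3,k)/2$ | $3k/2$ |
| $h+4g_k(\mathcal C_{112})$ | $3/2$ | $3k/2$ |

**Low rank alone may give nothing.** The second row is rank-one tensor phase retrieval. It needs as many samples as the tensor has entries.

**Shared loadings may give an unbounded gain.** The last four rows are the same model after vectorization. They differ only in how many loadings the hard coordinate shares with the easy ones.

**The channels must interact.** In the fourth row the response is uncorrelated with every linear function of the tensor. Conditioning on one refinement entry restores a first moment and halves the exponent.

### 4.3 Two-Stage Versus End-to-End Estimation

**Corollary 6.** Consider the factor regime with balanced dimensions, $q=0$, $\mathbb E\mathcal C=0$ and $\gamma=\alpha_{[M]}/2-s>0$. Thus $D^\gamma\asymp\sqrt{D_1\cdots D_M}/\theta^2$.

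(i) **[No responses.]** Let $1\le n\le D^{2\gamma}/(L\log D)^B$. Let $\hat{\mathcal B}$ be any tensor whose entries are polynomials of degree at most $L$ in $\mathcal X_1,\dots,\mathcal X_n$ alone. Under the uniform prior, the feature $\langle\hat{\mathcal B},\mathcal X_0\rangle$ is asymptotically pure noise:

$$
\mathbb E\langle\hat{\mathcal B},\theta\mathcal A\mathcal C_0\rangle^2\le o(1)\,\mathbb E\langle\hat{\mathcal B},\mathcal V_0\rangle^2 .
$$

(ii) **[Tucker cores.]** If $\operatorname{Cov}(\mathcal C)$ is nonsingular, $S(a)$ jumps directly from zero to the full view. The jump is at $\gamma$ if $\mathbb E[\mathcal C\mid y]\not\equiv0$, and at $2\gamma$ otherwise.

(iii) **[CP cores.]** Let all $R_m=2$ and $y=\operatorname{sgn}\mathcal C_{1\cdots1}+4\cdot\mathbf 1\{|\mathcal C_{2\cdots2}|>1\}$. If all core entries are independent standard normals, then $a^*=\gamma$. If the entries off the superdiagonal are set to zero, then $a^*=2\gamma$.

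A Tucker core is unlocked entirely by any trace of the response in its conditional mean, because the off-diagonal entries connect each loading to the others. A CP core has fewer factors but lacks these connections.

## 5 Provable Limits of Structure Selection

Let $\nu_0$ and $\nu_1$ be two latent laws with the same dimensions $D_m$, the same signal strength and the same given $J$. Their ranks and formats may differ. The *visible law* of a model at level $a$ is the law of

$$
(y,z),\qquad z=\big(\mathcal V_J,\ (U_1\otimes\cdots\otimes U_M)^\top\mathcal C\big), \tag{7}
$$

where $U_m$ is an orthonormal basis of $S_m(a)$. The two models *agree at level $a$* if their views have the same dimensions and their visible laws coincide for some choice of bases. Let $a_{\rm sel}\in[0,\infty]$ be the first level at which they do not agree.

**Theorem 7 (Sample complexity of selection).**

(a) Suppose the models do not agree at an admissible level $a$, and $n\ge D^a\log^BD$. Then a polynomial-time selector chooses the true model with probability tending to one.

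(b) Let $b$ be finite with $0<b\le a_{\rm sel}$, and let $1\le n\le D^b/(L\log D)^B$. Let $f$ be a degree-$L$ statistic of the sample, with coefficients as in Section 4.1 and finite variances. Under the uniform priors,

$$
|\mathbb E_1f-\mathbb E_0f|\le o(1)\,(\operatorname{Var}_0f+\operatorname{Var}_1f)^{1/2}.
$$

For balanced dimensions, selection therefore costs $D^{a_{\rm sel}}$ samples up to logarithmic factors.

**CP against Tucker.** In the setting of Section 4.2, let $y=\operatorname{sgn}\mathcal C_{111}+2g_k(\langle\mathcal C,\mathcal B\rangle)$, with

$$
\mathcal B=e_{222}\ \text{ under }\nu_0,\qquad \mathcal B=(e_{223}+e_{232}+e_{322})/\sqrt3\ \text{ under }\nu_1.
$$

The first response depends on a superdiagonal core. The second does not in any basis, since its $\mathcal B$ has tensor rank three and multilinear rank $(2,2,2)$. Here $a_{\rm sel}=3k/2$. Hence no fixed polynomial sample size lets low-degree statistics separate the two formats for all links. By Remark 2, $D\log^2D$ samples suffice for asymptotically perfect prediction in both models if computation is free.

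## 6 Conclusion

The visible core describes what a sample of given size reveals to the efficient procedures studied here. It determines the prediction risk, the value of using the response to estimate the loadings, and the cost of choosing a structure.

Several questions remain. We assume Gaussian noise, known signal strength and bounded ranks and sparsity, and the selector is given $J$. For unbalanced dimensions we have no upper bound below level $a_0$. Our training procedure is spectral, and we do not know whether gradient descent on a dual-channel network attains the same curve.

## Appendix A. Proof of Proposition 3

Each bounded interval contains only finitely many pattern costs, so the minimum defining a finite exit cost is attained.

**Fixed points.** We claim that $e(S)>a$ if and only if no pattern in $\mathcal P_a$ is active. This is immediate in the index regime. In the factor regime, suppose $(T_1,\dots,T_k)$ is active with $k\ge2$. Then no $\pi_{T_l}\mathcal C$ is almost surely zero. So each $(T_l,T_l)$ is active, because the trace of its moment has mean $\mathbb E\|\pi_{T_l}\mathcal C\|^2>0$. The cheapest of these costs at most $c(\mathbf T)$. This proves the claim, and so $S^+=S$ if and only if $e(S)>a$.

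**Minimality.** Suppose $S\subset S'$ and $e(S')>a$. We show that $S^+\subset S'$. Take $\mathbf T\in\mathcal P_a$, $m\in T_1$ and $v\perp S'_m$. We must show that contraction with $v$ annihilates $\zeta_{\mathbf T}$.

It suffices to test $\zeta_{\mathbf T}$ against $b_1\otimes\cdots\otimes b_k$, where $b_l$ is a rank-one tensor in the block $T_l$ of $S$, and the mode-$m$ factor of $b_1$ is $v$. By multilinearity, we may assume that every factor in every mode $m'$ lies in $S'_{m'}$ or is orthogonal to it. Then $b_l$ lies in a block $T'_l\subset T_l$ of $S'$, and $m\in T_1'$.

Let $I=\{l:T'_l\ne\emptyset\}$. The function (3) factorizes over orthogonal subspaces, so

$$
\Big\langle H_k(\mathcal C),\bigotimes_lb_l\Big\rangle=\Big\langle H_{|I|}(\mathcal C),\bigotimes_{l\in I}b_l\Big\rangle\Big\langle H_{k-|I|}(\mathcal C),\bigotimes_{l\notin I}b_l\Big\rangle .
$$

The second factor is a function of $w_{S'}$. The first has conditional mean zero given $w_{S'}$, because $(T'_l)_{l\in I}$ costs at most $a$. Since $w_S$ is a function of $w_{S'}$, the tower property gives the claim.

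Starting from zero, the updates increase the total dimension until they reach a fixed point. By minimality, that fixed point lies in every view with exit cost above $a$. This proves existence. Monotonicity and constancy follow from the description as a smallest view.

**Formula (5).** Being monotone with bounded dimension, $S(a)$ eventually equals a fixed view $S$, and then $e(S)=\infty$. In the factor regime this forces $\mathcal C=\pi_\emptyset\mathcal C$. In the index regime, all conditional moments of $\mathcal C-\pi_\emptyset\mathcal C$ given $w_S$ are those of a standard Gaussian. The Gaussian law is determined by its moments, so this part of the core is independent of $w_S$. In both cases $r(S)=r^*$, so $a^*<\infty$.

If $r(S)>r^*$ and $a<e(S)$, then $S(a)\subset S$ and $r(S(a))>r^*$. Hence $e(S)\le a^*$. Conversely, for each $a<a^*$ the view $S(a)$ has risk above $r^*$ and exit cost above $a$. This proves (5). ∎

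## Appendix B. Proof of Theorem 4

Implicit constants do not depend on $D$, the loadings or $J$. We use three known facts.

**(F1)** For a standard Gaussian matrix $G$ and fixed matrices $X,Y$,
$$\mathbb E\|XGY\|\le\|X\|\|Y\|_F+\|X\|_F\|Y\|$$
(Halko et al., 2011, Proposition 10.1).

**(F2)** For independent random vectors $v_i\in\mathbb R^d$,
$$\mathbb E\Big\|\sum_iv_iv_i^\top\Big\|\lesssim\Big\|\sum_i\mathbb Ev_iv_i^\top\Big\|+\log(2d)\,\mathbb E\max_i\|v_i\|^2$$
(Tropp, 2016, Theorem 5.1).

**(F3)** The Gaussian kernel can be written $e^{-\|w-w'\|^2/2}=\langle\varphi(w),\varphi(w')\rangle$, where $\varphi$ takes unit values in a Hilbert space and is 1-Lipschitz. For a finite signed measure $\lambda$, $\int\varphi\,d\lambda=0$ implies $\lambda=0$ (Sriperumbudur et al., 2010).

**Lemma 8 (One round).** Let $a\ge a_0$ and let $S$ be a fixed view. Let $\hat S_m$ be deterministic subspaces with $\delta=\max_m\|P_{\hat S_m}-P_{A_mS_m}\|<1$. For each $\mathbf T\in\mathcal P_a$ and $m\in T_1$ there is a positive semidefinite matrix $\Gamma_{\mathbf T,m}$, not depending on $D$ or the loadings, with range $\operatorname{col}_m(\zeta_{\mathbf T})$, such that

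$$
\mathbb E\|\hat\Gamma_{\mathbf T,m}-A_m\Gamma_{\mathbf T,m}A_m^\top\|\lesssim\delta+\log^{-2}D .
$$

*Proof.* **Step 1: Separating the noise.** Let $F_m$ be spanned by the columns of $A_m$, by $\hat S_m$, and by the mode-$m$ coordinate vectors of the positions in $J$. The space $\mathcal F=\bigotimes_mF_m$ has bounded dimension, and $P_{\mathcal F}$ commutes with every $\hat\Pi_T$.

On $\mathcal F^\perp$, the tensor $\mathcal X^\circ$ is standard Gaussian and independent of $(\hat w,P_{\mathcal F}\mathcal X^\circ)$. The tensors $\sqrt k(\xi_l-\bar\xi)$ have cross-covariances $(k\mathbf 1\{l=l'\}-1)I$. Adding them therefore makes the $k$ copies independent on $\mathcal F^\perp$. Thus

$$
x^{(l)}=u^{(l)}+\sigma g^{(l)},\qquad u^{(l)}=P_{\mathcal F}x^{(l)},\qquad\sigma=\sqrt k/\theta . \tag{8}
$$

Each $g^{(l)}$ is standard Gaussian on a space of dimension $O(D^{\alpha_{T_l}})$. The $g^{(l)}$ are independent of each other and of $(\hat w,u^{(1)},\dots,u^{(k)})$. Each $\|u^{(l)}\|$ has bounded sub-Gaussian norm.

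**Step 2: The mean.** Let

$$
\mu=\mathbb E\big[x^{(1)}\otimes\cdots\otimes x^{(k)}\otimes\varphi(\hat w)\big]=\mathbb E\big[u^{(1)}\otimes\cdots\otimes u^{(k)}\otimes\varphi(\hat w)\big].
$$

Unfold $\mu$ along mode $m$ of its first factor. Then $\mathbb E\hat\Gamma_{\mathbf T,m}=\mu\mu^\top$ and $\|\mu\|_F\lesssim1$.

We compare $\mu$ with an ideal version. Let $\mathcal V^\circ$ be $\mathcal V$ with its entries in $J$ overwritten by the same fresh normals. It is standard Gaussian and independent of $(\mathcal C,\mathcal V_J,y)$. Put

$$
\tilde{\mathcal X}=\theta\mathcal A\mathcal C+(I-\tau P)\mathcal V^\circ,\qquad\tilde w=(y,\mathcal V_J,\mathcal A\pi_\emptyset\mathcal C).
$$

Build $\Pi_T$ from $(A_mS_m)$ as in (2), so that $\Pi_T\mathcal A=\mathcal A\pi_T$. Define $\tilde u^{(l)}$ and $\tilde\mu$ using $(\tilde{\mathcal X},\Pi_T,\tilde w)$ in place of $(\mathcal X^\circ,\hat\Pi_T,\hat w)$. Step 1 applies to these too.

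Let $P_J$ project on the entries in $J$, and put $\Delta=P_J(\theta\mathcal A\mathcal C-\tau P\mathcal V)$. Then

$$
P_J(\mathcal X-\mathcal V)=\Delta,\qquad \mathcal X^\circ-\tilde{\mathcal X}=-\Delta-\tau PP_J(\mathcal V-\mathcal V^\circ),
$$

$$
\theta^{-1}\hat\Pi_\emptyset\mathcal X-\mathcal A\pi_\emptyset\mathcal C=\theta^{-1}(\hat\Pi_\emptyset-\Pi_\emptyset)P_{\mathcal F}\mathcal X+(1-\tau)\theta^{-1}\Pi_\emptyset\mathcal V .
$$

We have $\|\hat\Pi_T-\Pi_T\|\le M\delta$, and $(1-\tau)/\theta$ is zero or polynomially small. By Condition 1(ii), both $u^{(l)}-\tilde u^{(l)}$ and $\hat w-\tilde w$ are $O(\delta+\log^{-2}D)$ in every fixed $L^p$. Hölder's inequality gives $\|\mu-\tilde\mu\|_F\lesssim\delta+\log^{-2}D$.

Given $(\mathcal C,\mathcal V_J,y)$, the copies $\tilde{\mathcal X}+\sqrt k(\xi_l-\bar\xi)$ are jointly Gaussian. Each has mean $\theta\mathcal A\mathcal C$, and distinct copies have cross-covariance $-\tau P$. Compare the multilinear terms of their moment generating function with (3), using $\tau\theta^2=\tau$. This shows that their tensor product has conditional mean $\theta^k\mathcal A^{\otimes k}H_k(\mathcal C)$. Hence

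$$
\tilde\mu=\mathbb E\big[\mathcal A^{\otimes k}\zeta_{\mathbf T}\otimes\varphi(\tilde w)\big].
$$

The loadings are isometries, so $\tilde\mu\tilde\mu^\top=A_m\Gamma_{\mathbf T,m}A_m^\top$, where $\Gamma_{\mathbf T,m}$ is the Gram matrix of the unfolding of $\mathbb E[\zeta_{\mathbf T}\otimes\varphi(w_S)]$. By (F3), $v^\top\Gamma_{\mathbf T,m}v=0$ exactly when contraction with $v$ annihilates $\zeta_{\mathbf T}$ almost surely. This identifies the range.

**Step 3: The weights.** Let $\kappa=D^{c(T_2)+\cdots+c(T_k)}$. Put $f_i=\bigotimes_{l\ge2}x_i^{(l)}$ and $\bar W_{ij}=\langle f_i,f'_j\rangle$, with empty products equal to one. By (8), for $p\ge2$ the inner product $\langle x_i^{(l)},x_j'^{(l)}\rangle$ has $L^p$ norm $O(p(1+D^{\alpha_{T_l}/2-s}))$. Therefore

$$
\|\bar W_{ij}\|_{L^p}\lesssim p^{k-1}\kappa,\qquad\mathbb E\|W\|_F^2\lesssim N^2\kappa^2. \tag{9}
$$

Taking $p=\log D$ shows that $\mathbb E\max_{i,j}\bar W_{ij}^2$ and $\mathbb E\max_j\mathbb E[\bar W_{1j}^2\mid f'_j]$ are both $O(\kappa^2\log^{2k-2}D)$.

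Let $\Sigma=\mathbb Ef_if_i^\top$. Expand $f_i$ into products of $u$'s and $g$'s and integrate the $g$'s first. This gives $\mathbb E\langle f_i,v\rangle^2\lesssim\|v\|^2$, so $\|\Sigma\|\lesssim1$.

Let $\Phi$ be the matrix with rows $f'_j$. Since $\|\Sigma^{1/2}f'_j\|^2=\mathbb E[\bar W_{1j}^2\mid f_j']$, (F2) gives

$$
\mathbb E\|\Phi\Sigma^{1/2}\|^2\lesssim N+\kappa^2\log^{2k-1}D.
$$

Given $\Phi$, the rows of $\bar W$ are independent with second moment $\Phi\Sigma\Phi^\top$. A second use of (F2) gives $\mathbb E\|\bar W\|^2\lesssim N^2+N\kappa^2\log^{2k-1}D$.

Finally, $W$ is obtained from $\bar W\otimes I$ by composing with the isometries $e_i\mapsto e_i\otimes\varphi(\hat w_i)$ and $e_j\mapsto e_j\otimes\varphi(\hat w_j')$. Thus $\|W\|\le\|\bar W\|$, and

$$
\omega:=N^{-1}(\mathbb E\|W\|^2)^{1/2}\lesssim1+\kappa N^{-1/2}\log^kD. \tag{10}
$$

**Step 4: Fluctuations.** Write $\operatorname{mat}_m(x_i^{(1)})=\mathbf u_i+\sigma\mathbf g_i$ as in (8). The matrices $\mathbf g_i,\mathbf g'_j$ are independent of $W$ and of all the $\mathbf u$'s. This splits $\hat\Gamma_{\mathbf T,m}$ into four terms. Put $\eta^2=D_m/(N\theta^2)$.

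*The $\mathbf{uu}$ term* is a two-sample U-statistic with mean $\mu\mu^\top$. By (9), its kernel has second moment $O(\kappa^2)$ in Frobenius norm. The first $k$ factors of $\mu$ lie in $\mathcal F$. So the conditional mean of the kernel given one observation has norm at most $\|\mu\|_F\prod_l\|u^{(l)}\|$. The Hoeffding decomposition bounds the expected deviation by $O(N^{-1/2}+\kappa/N)$.

*The $\mathbf{gu}$ term* is $\sigma N^{-2}\sum_i\mathbf g_iY_i$, with $Y_i=\sum_jW_{ij}\mathbf u_j'^\top$. Integrating the $\mathbf g_i$,

$$
\mathbb E_{\mathbf g}\Big\|\sum_i\mathbf g_iY_i\Big\|_F^2\le D_m\sum_i\|Y_i\|_F^2\le D_m\|W\|^2\sum_j\|\mathbf u'_j\|_F^2 .
$$

By Cauchy–Schwarz its expected norm is $O(\eta\omega)$. The $\mathbf{ug}$ term is symmetric.

*The $\mathbf{gg}$ term.* The rows of each $\mathbf g_i$ and $\mathbf g_j'$ lie in a fixed space of dimension $d\lesssim D^{\alpha_{T_1}}/D_m$. Complete them to standard Gaussian $D_m\times d$ matrices by adding independent centered Gaussians. By Jensen's inequality this can only increase the expected norm. The term becomes $\sigma^2N^{-2}G(W\otimes I_d)G'^\top$, with $G,G'$ independent and standard Gaussian. Two uses of (F1) give, conditionally on $W$,

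$$
\mathbb E\|G(W\otimes I_d)G'^\top\|\le2\sqrt{D_md}\,\|W\|_F+D_m\|W\|.
$$

By (9), the contribution is $O(D^{c(\mathbf T)}/N+\eta^2\omega)$.

It remains to collect the bounds. Since $a\ge a_0$, we have $\eta\lesssim\log^{-\bar k-2}D$. Also $\kappa\le D^{c(\mathbf T)}\le D^a\le N\log^{-2\bar k-4}D$. By (10), the only remaining quantity is $\eta\kappa N^{-1/2}\log^kD$.

- In the index regime, $\eta\kappa N^{-1/2}=\sqrt{D_m}\,\kappa/N\lesssim D^a/N$, because $m\in T_1$.
- In the factor regime, $\mathbf T$ is $(T)$ or $(T,T)$. So $\kappa^2\le D^a$, and $\kappa N^{-1/2}\le\log^{-\bar k-2}D$.

All fluctuations are therefore $O(\log^{-2}D)$. ∎

*Proof of Theorem 4.* Suppose first that the dimensions are balanced and $a<a_0$. Then $c([M])\ge a_0>a$. At the zero view every block other than $[M]$ is zero. So the update (4) and the algorithm both stop at once with the zero view.

Now let $a\ge a_0$, and induct along the boundedly many updates of Proposition 3. Suppose the current error is $O_P(\log^{-2}D)$. Apply Lemma 8 conditionally on the earlier rounds. The matrix in step 4 is then within $O_P(\log^{-2}D)$ of $A_m(\sum_{\mathbf T}\Gamma_{\mathbf T,m})A_m^\top$.

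The range of this population matrix is $A_m(S_m^+\cap S_m^\perp)$, and its nonzero eigenvalues are fixed positive numbers. With probability tending to one, the threshold $1/\log D$ selects the right number of directions. Wedin's perturbation theorem then gives error $O_P(\log^{-2}D)$ for their span. They are orthogonal to $\hat S_m$, because $m\in T_1$. This completes the induction and shows that the algorithm stops at $S(a)$. It uses at most $2N\log D$ observations. ∎

## Appendix C. Proof of Theorem 5(a)

The final step chooses among polynomially many predictors, with losses bounded by $4K^2$. By Hoeffding's maximal inequality, its expected excess risk over the best candidate, for the clipped response, is $O(K^2/\sqrt{\log D})=o(1)$. Clipping changes $y$ by $o(1)$ in $L^2$. The best candidate has risk at most $\mathbb Ey^2$, because zero is a candidate. So it suffices to find, for each $\epsilon>0$ and with probability tending to one, a candidate of risk at most $r(S(a))+2\epsilon$.

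Take the run with $J'=J$. By Theorem 4 there are orthogonal matrices $O_m$ with $\|\hat U_m-A_mU_mO_m\|=o_P(1)$. The second-moment operator of $\mathcal X/\theta$ is bounded. Together with Condition 1(ii), this gives

$$
\mathbb E\big[\|\hat z-Oz\|^2\mid\text{training data}\big]=o_P(1). \tag{11}
$$

Here $\hat z$ and $z$ are (6) and (7) for a new observation, and $O$ is the orthogonal map induced by the $O_m$.

Networks with one hidden layer and a bounded nonconstant activation are dense in $L^2$ of any finite measure on a Euclidean space (Hornik, 1991, Theorem 1). Take the activation to be a difference of two ReLUs. This gives a fixed bounded Lipschitz ReLU network $g$ with $\mathbb E(y-g(z))^2\le r(S(a))+\epsilon$.

The network $g(O^\top\cdot)$ has size and weights bounded uniformly in $O$. Rounding its parameters to $K^{-1}\mathbb Z$ changes its value by at most a constant times $(1+\|\hat z\|)/K$. By (11), the rounded network is the required candidate. ∎

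For Remark 2, replace the runs by all lists $J'$ and all frames in $1/\log D$-nets of the orthonormal frames with at most $K$ columns. The logarithm of the number of candidates is $O(K^2\max_mD_m)$. One candidate satisfies (11) for the full view. With $\max_mD_m\log^2D$ observations, the same argument gives risk $r^*+o(1)$.

## Appendix D. Proof of Theorem 5(b)

Fix a view $S$ and use the uniform prior. Let $\Omega$ consist of the restrictions $A_m|_{S_m}$ and, for $i=0,\dots,n$, the variables $w_{S,i}$ and $\Pi_\emptyset\mathcal V_i$. Let $E$ be the orthogonal complement of the ranges of $\Pi_\emptyset$ and $P_J$, and put $Z_i=P_E\mathcal X_i$. Then

$$
\mathcal X_i=\theta\mathcal A\pi_\emptyset\mathcal C_i+(1-\tau)\Pi_\emptyset\mathcal V_i+P_J\mathcal V_i+Z_i .
$$

The space $E$ and the first three terms are functions of $\Omega$. Let $\mathbb Q$ be the law under which $\Omega$ is unchanged and the $Z_i$ are conditionally independent standard Gaussians on $E$.

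**Lemma 9 (Conditional norm comparison).** Under the assumptions of Theorem 5(b), there is $\varepsilon=\varepsilon(\Omega)\ge0$ with $\mathbb E\varepsilon\to0$ and the following property. Every polynomial $f$ of degree at most $L$ in $Z=(Z_0,\dots,Z_n)$, with coefficients depending on $\Omega$, satisfies

$$
\big|\mathbb E[f^2\mid\Omega]-\mathbb E_{\mathbb Q}[f^2\mid\Omega]\big|\le\varepsilon\,\mathbb E_{\mathbb Q}[f^2\mid\Omega],
$$

$$
\big|\mathbb E[f\mid\Omega]-\mathbb E_{\mathbb Q}[f\mid\Omega]\big|\le\varepsilon\,\mathbb E_{\mathbb Q}[f^2\mid\Omega]^{1/2}.
$$

*Proof.* **Step 1: Reduction to Hermite levels.** Condition on $\Omega$. Let $(h_\beta)$ be the orthonormal Hermite basis in the coordinates of $Z$, and let $\|\cdot\|_p$ denote Gaussian norms. Set

$$
\psi_t=\sum_{|\beta|=t}\mathbb E[h_\beta(Z)\mid\Omega]\,h_\beta,\qquad\ell_t=\|\psi_t\|_2 .
$$

For any polynomial $p$ of degree at most $2L$,

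$$
\mathbb E[p\mid\Omega]-\mathbb E_{\mathbb Q}[p\mid\Omega]=\sum_{t=1}^{2L}\mathbb E_{\mathbb Q}[p\,\psi_t\mid\Omega].
$$

Gaussian hypercontractivity states that $\|p\|_u\le(u-1)^{\deg(p)/2}\|p\|_2$ for $u\ge2$. With Hölder's inequality it gives

$$
\big|\mathbb E_{\mathbb Q}[f^2\psi_t\mid\Omega]\big|\le\|\psi_t\|_{L+1}\|f\|_{2+2/L}^2\le L^{t/2}\ell_t\,(1+2/L)^L\|f\|_2^2 .
$$

Also $|\mathbb E_{\mathbb Q}[f\psi_t\mid\Omega]|\le\ell_t\|f\|_2$. So both inequalities hold with $\varepsilon=8\sum_{t=1}^{2L}L^{t/2}\ell_t$.

**Step 2: A formula for the levels.** For $v\in E$, integrating the Gaussian noise gives

$$
\mathbb E\big[e^{\langle v,Z_i\rangle-\|v\|^2/2}\mid\Omega,\mathcal A,\mathcal C_i\big]=\exp\big(\theta\langle\mathcal A^\top v,\mathcal C_i\rangle-\tau\|\mathcal A^\top v\|^2/2\big).
$$

Moreover $\pi_\emptyset\mathcal A^\top v=0$. By (3), the $k$th Hermite tensor of $Z_i$ has conditional mean $\theta^k\mathcal A^{\otimes k}\zeta_k(w_{S,i})$ given $(\Omega,\mathcal A)$. Here $\zeta_k$ is the sum of $\zeta_{\mathbf T}$ over all patterns of length $k$, and $\zeta_0=1$.

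The $Z_i$ are independent given $(\Omega,\mathcal A)$. Let $\mathcal A'$ be a conditionally independent copy of $\mathcal A$ given $\Omega$. Then

$$
\ell_t^2=\mathbb E\Big[\sum_{k_0+\cdots+k_n=t}\ \prod_{i=0}^n\frac{\theta^{2k_i}}{k_i!}\big\langle\zeta_{k_i}(w_{S,i}),(\mathcal A^\top\mathcal A')^{\otimes k_i}\zeta_{k_i}(w_{S,i})\big\rangle\ \Big|\ \Omega\Big]. \tag{12}
$$

**Step 3: Counting unknown modes.** Given $\Omega$, the frames $A_m$ and $A'_m$ agree on $S_m$. On $S_m^\perp$ they are independent uniform frames in a space of dimension $D_m-O(1)$. Thus $A_m^\top A'_m=P_{S_m}+Q_m$, where $Q_m$ acts on $S_m^\perp$ and its entries are inner products of independent uniform unit vectors. Consequently

$$
\rho=1\vee\max_m\sqrt{D_m}\|Q_m\|\qquad\text{satisfies}\qquad \mathbb E\rho^p\le(Cp)^{p/2}\quad(p\ge1).
$$

The map $\mathcal A^\top\mathcal A'$ preserves each block $T$, and its norm there is at most $\prod_{m\in T}\|Q_m\|$.

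Every block in an active pattern has positive cost. This is clear if $s=0$. If $s>0$, the pattern $(T,T)$ is active too, so $2c(T)\ge e(S)>0$. For such blocks,

$$
\theta^2\prod_{m\in T}\|Q_m\|\le C\rho^MD^{-c(T)}.
$$

If no pattern is active, then $\varepsilon=0$. Otherwise let $c_0$ be the least positive block cost. An active pattern of length $k$ has $c(\mathbf T)\ge\max(b,kc_0)$. Put $\Lambda=L\log D$. The assumption $1\le n\le D^b\Lambda^{-B}$ gives $D\ge\Lambda^{B/b}$. For $B\ge(M+2)b/c_0$ it follows that

$$
nD^{-c(\mathbf T)}\le\Lambda^{-B}D^{-(c(\mathbf T)-b)}\le\Lambda^{-Bc(\mathbf T)/b}\le\Lambda^{-(M+2)k}.
$$

Next, $H_k(\mathcal C)=\mathbb E_g(\mathcal C+\mathrm i\sqrt\tau g)^{\otimes k}$ for a standard Gaussian $g$. Condition 1(i) therefore gives $\mathbb E\|\zeta_k\|^2\le C^kk!$.

The $w_{S,i}$ are independent of each other and of $(\mathcal A,\mathcal A')$. After integrating them, each factor in (12) with $k_i=k\ge1$ is at most $n^{-1}(C\rho^M\Lambda^{-M-2})^k$ in absolute value. There are at most $(2n)^j$ ways to choose $j$ indices with $k_i\ge1$, and at most $2^t$ compositions of $t$. Hence

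$$
\mathbb E\ell_t^2\le\big(Ct^{M/2}\Lambda^{-M-2}\big)^t .
$$

For $t\le2L$ this gives $L^{t/2}\,\mathbb E\ell_t\le(C/\log D)^t$. So $\mathbb E\varepsilon=O(1/\log D)$. ∎

*Proof of Theorem 5(b).* Given $\Omega$, the error $y_0-\hat y$ is a polynomial of degree at most $L$ in $Z$. Fix $\delta\in(0,1)$ and $u>0$, and let $[\cdot]_u$ denote clipping to $[-u,u]$. Clipping is a contraction, so Lemma 9 gives

$$
\mathbb E(y_0-\hat y)^2\ge(1-\delta)\,\mathbb E_{\mathbb Q}\big[(y_0-\hat y)^2\mathbf 1\{\varepsilon\le\delta\}\big]\ge(1-\delta)\,\mathbb E_{\mathbb Q}([y_0]_u-[\hat y]_u)^2-4u^2\,\mathbb P(\varepsilon>\delta).
$$

Under $\mathbb Q$, the predictor is a function of $(\mathcal V_{0,J},\pi_\emptyset\mathcal C_0)$ and of variables independent of $w_{S,0}$. So the last expectation is at least $\mathbb E\operatorname{Var}([y]_u\mid\mathcal V_J,\pi_\emptyset\mathcal C)$. Let $D\to\infty$, then $\delta\to0$ and $u\to\infty$. ∎

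## Appendix E. Proof of Theorem 7

**(a)** Run Algorithm 1. If the two views have different dimensions, Theorem 4 identifies the model.

Otherwise, as the bases vary, the two visible laws sweep out disjoint compact sets in the weak topology. Any pair of laws, one from each set, is separated by a bounded Lipschitz function, and so are all nearby pairs. By compactness, finitely many such functions separate all pairs. Their vectors of expectations form two compact sets at a fixed positive distance.

Compute the empirical means of these functions of $(y,\hat z)$ on $\lceil\log^2D\rceil$ fresh observations. By (11) and the law of large numbers, their distance to the true set is $o_P(1)$. Comparing with sufficiently fine fixed nets of the two sets selects the true model.

**(b)** Choose $0\le a<b$ so that no pattern cost lies in $(a,b)$. The views of both models at level $a$ then have exit cost at least $b$. Identify these views through bases in which the visible laws coincide. Then $\Omega$ has the same law in both models, and $\mathbb Q$ is the same. Apply Lemma 9 to each model, and let $\varepsilon$ be the larger of the two errors.

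Center $f$ so that $\mathbb E_0f=0$, and fix $\delta\in(0,1/2]$. On the event $\varepsilon\le\delta$,

$$
\big|\mathbb E_1[f\mid\Omega]-\mathbb E_0[f\mid\Omega]\big|\le2\delta\,\mathbb E_{\mathbb Q}[f^2\mid\Omega]^{1/2}\le3\delta\,\mathbb E_0[f^2\mid\Omega]^{1/2}.
$$

On its complement use Cauchy–Schwarz. With $v_i^2=\operatorname{Var}_if$, this gives

$$
|\mathbb E_1f|\le3\delta v_0+\mathbb P(\varepsilon>\delta)^{1/2}\big(v_0+v_1+|\mathbb E_1f|\big).
$$

Let $D\to\infty$ and then $\delta\to0$. ∎

## Appendix F. Corollary 6 and the Examples

**Corollary 6(i).** Apply Lemma 9 with a constant response, the zero view and degree $L+1$. The only nonzero block is $[M]$. The pattern $([M])$ is inactive because $\mathbb E\mathcal C=0$, so the exit cost is at least $2\gamma$. Here $\Omega$ is trivial, so $\varepsilon=o(1)$ is deterministic. Use the lemma for $\langle\hat{\mathcal B},\mathcal X_0\rangle$ and then for each entry of $\hat{\mathcal B}$:

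$$
\mathbb E\langle\hat{\mathcal B},\theta\mathcal A\mathcal C_0\rangle^2+\mathbb E\|\hat{\mathcal B}\|^2=\mathbb E\langle\hat{\mathcal B},\mathcal X_0\rangle^2\le(1+\varepsilon)\mathbb E_{\mathbb Q}\|\hat{\mathcal B}\|^2\le\frac{1+\varepsilon}{1-\varepsilon}\mathbb E\|\hat{\mathcal B}\|^2 .
$$

Since $\mathbb E\langle\hat{\mathcal B},\mathcal V_0\rangle^2=\mathbb E\|\hat{\mathcal B}\|^2$, the claim follows.

**Corollary 6(ii).** If $\mathbb E[\mathcal C\mid y]\equiv0$, the zero view has exit cost $2\gamma$. The pattern $([M],[M])$ then reveals every direction, because the covariance is nonsingular.

Otherwise the zero view has exit cost $\gamma$, and the first update makes every $S_m$ nonzero. Suppose some $S_m(\gamma)$ were a proper subspace. The block $\{m\}$ would be nonzero, so $(\{m\},\{m\})$ would be active. Its cost is $(\alpha_m-2s)_+\le\gamma$, which contradicts $e(S(\gamma))>\gamma$.

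**Corollary 6(iii).** The first claim follows from (ii). For the superdiagonal core, take $S_m=\operatorname{span}(e_1)$ for all $m$. The only remaining entry is $\mathcal C_{2\cdots2}$. It lies in the block $[M]$ and has conditional mean zero. So $e(S)=2\gamma$, while $r(S)>0=r^*$. At level $2\gamma$ the pattern $([M],[M])$ reveals everything. ∎

**The functions $g_k$.** For any $k$ integrable functions on $[0,1]$, some sign function with at most $k$ sign changes is orthogonal to all of them (Hobby and Rice, 1965). Apply this to $1,z,\dots,z^{k-1}$ after the Gaussian quantile transformation. A sign function with $j$ changes correlates with the degree-$j$ polynomial that vanishes at those points. So $g_k$ has exactly $k$ changes and the required property.

**Table 1.** At the zero view, active patterns consist of copies of $[3]$, each costing $3/2$. In rows one and four, $(y,\mathcal V_J)$ determines $\mathcal C_{111}$, so length one is active. In rows two and three, the response is even in $\mathcal C$, so length one is inactive, while length two is active. In these four rows the first active pattern reveals all relevant loadings.

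In the last four rows, $y$ determines both signs and the value of $g_k$. The zero view has exit cost $3/2$, and its length-one pattern reveals $S_m=\operatorname{span}(e_1,e_2)$ in every mode. At this view the argument of $g_k$ lies in the block $T$ given by the positions of the index 3. If $T=\emptyset$, the risk is already zero. Otherwise every active pattern is a repetition of $T$. The shortest has length $k$ and reveals the missing loadings. Hence $a^*=\max(3,k|T|)/2$.

**The example of Section 5.** Below level $3/2$ both views are zero, and the laws of $y$ coincide. On $[3/2,3k/2)$ both views equal $\operatorname{span}(e_1)$ in each mode. There the term $g_k(\langle\mathcal C,\mathcal B\rangle)$ is a uniform sign independent of $\mathcal C_{111}$, so the visible laws coincide. At level $3k/2$ the views have dimensions $(2,2,2)$ and $(3,3,3)$. Hence $a_{\rm sel}=3k/2$.
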